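# On the Number of Control Nodes of Majority and XOR Boolean Networks on the Same Regular Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-node $k$-regular digraph ($k\ge3$) carries both a majority Boolean network (BN) and an XOR-BN. The known general upper bound for majority BNs leaves a fraction of order $1/k$ of the nodes uncontrolled. In this paper, we study how far this bound can be improved by using the structure of the digraph. Firstly, we prove that if the XOR-BN is controllable with $\nu$ uncontrolled nodes, then the majority BN is controllable in three steps with at least $c\nu k^{-1/3}$ uncontrolled nodes. Secondly, we prove that if any two nodes share at most $b$ inputs, then at least $cn/b$ nodes of the majority BN can be left uncontrolled, whatever the degree. Lastly, we show that both bounds are optimal up to constant factors, the second whenever $b$ divides $k$. In particular, for every odd $k\ge3$, there are arbitrarily large $k$-regular digraphs whose XOR-BN needs one control node and whose majority BN needs at least $(1-Ck^{-1/3})n$. Here $c,C>0$ are absolute constants.

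**Keywords:** Boolean Networks, Minimum Control Node Set, Majority Functions, XOR Operators, Discrepancy, VC Dimension

## 1 Introduction

Boolean networks (BNs) go back to Kauffman's work on gene regulation [8]. Their minimal controllability problem asks how few nodes must receive external signals so that every state can be driven to every other state.

Several recent papers treat this problem under degree constraints. Sun et al. [14] obtained general, best-case and worst-case bounds for XOR, AND and nested canalyzing BNs. Fok, Sun, Akutsu and Ching [6] studied majority BNs and XOR-BNs. They gave a linear-algebraic controllability criterion for XOR-BNs. They also proved that every majority BN on a $k$-regular digraph ($k\ge3$) is controllable in two steps with a fraction $(2/3-o(1))/k$ of its nodes uncontrolled. Fok, Wong and Ching [7] then showed that, for each fixed odd $k\ge3$, such a BN needs a positive fraction of control nodes however long the control lasts.

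The order $1/k$ in [6] cannot be improved for all digraphs. In a disjoint union of complete digraphs with loops, the $k$ nodes of a component have the same inputs, so at most one of them can be uncontrolled. This obstruction is linear: the adjacency matrix has small rank, and the XOR-BN suffers equally. It leaves open how hard a majority BN can be to control when the XOR-BN on the same digraph is easy to control. The two families are treated separately in [6, 7], and we know of no earlier comparison between them.

Our contribution has three parts.

In the first part, we bound the number of control nodes of a majority BN in terms of the off-diagonal rank of its adjacency matrix (Theorem 3.6). It follows that replacing XOR by majority reduces the possible number of uncontrolled nodes by a factor of at most $O(k^{1/3})$ (Corollary 3.8). The control takes three steps, and Theorem 3.6 is false for two steps (Example 3.9).

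In the second part, we give a bound in terms of the overlaps between input sets (Theorem 3.10). For almost all large $k$-regular digraphs, it replaces the fraction of order $1/k$ by an absolute constant (Example 3.11).

In the third part, we construct digraphs on which these bounds are tight (Theorems 4.4 and 4.6).

Table 1 lists the results. There, $\nu_{\rm MAJ}$ and $\nu_{\rm XOR}$ are the largest possible numbers of uncontrolled nodes on an $n$-node $k$-regular digraph, $k\ge3$. We have not optimized the constants, so the improvement on [6] concerns large $k$.

**Table 1.** Main results

| Result | Statement | Type |
|---|---|---|
| Corollary 3.8 | $\nu_{\rm MAJ}\ge ck^{-1/3}\nu_{\rm XOR}$. | General upper bound |
| Theorem 3.10 | If any two nodes share at most $b$ inputs, then $\nu_{\rm MAJ}\ge cn/b$. | General upper bound |
| Theorem 4.4 | Some digraphs have $\nu_{\rm MAJ}\le Ck^{-1/3}n$ and $\nu_{\rm XOR}\ge(1-Ck^{-1/3})n$, with $\nu_{\rm XOR}=n-1$ if $k$ is odd. | Worst-case lower bound |
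| Corollary 4.5 | Subject to $\nu_{\rm XOR}\ge\alpha n$, where $0\le\alpha\le\frac12$, the infimum of $\nu_{\rm MAJ}/n$ is $\Theta(k^{-1}+\alpha k^{-1/3})$. | Matching bounds |
| Theorem 4.6 | If $b\mid k$, some digraph with all overlaps at most $b$ has $\nu_{\rm MAJ}\le n/b$. | Worst-case lower bound |

Behind these results is the question of how many rows of a given matrix can be shattered by sign vectors. The closest earlier work we know is that of Mertens and Engel [11] on the VC dimension of the binary perceptron, which concerns random matrices and the best possible matrices. Discrepancy methods are applied to the random binary perceptron in [9]. Our proofs borrow symmetrization from Vapnik and Chervonenkis [15], rounding at a vertex of a polytope from Beck and Fiala [2], and backwards analysis from computational geometry [13].

Section 2 fixes notation and recalls the results we use. Section 3 proves the general upper bounds, Section 4 gives the constructions, and Section 5 concludes.

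## 2 Preliminaries

Throughout, $k\ge3$ and $G$ is a $k$-regular digraph on $V=\{1,\dots,n\}$. Thus every node has in-degree and out-degree $k$. Loops are allowed and parallel edges are not. Let $\Gamma(i)$ be the set of in-neighbours, or inputs, of $i$. The adjacency matrix $A$ has $A_{ij}=1$ if $j\in\Gamma(i)$, and $A_{ij}=0$ otherwise. Its $i$-th row is $a_i$, and $A_{R,X}$ is its submatrix with rows $R$ and columns $X$.

The letters $c,C$ denote positive absolute constants, which may differ between statements. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

**Definition 2.1.** The *majority BN* on $G$ has states $x\in\{\pm1\}^V$ and update functions
$$f_i(x)=\begin{cases}+1&\text{if }a_i\cdot x\ge0,\\-1&\text{otherwise.}\end{cases}$$
The *XOR-BN* on $G$ has states $x\in F_2^V$ and update map $x\mapsto Ax$.

These are the $k$-$k$-MAJORITY-BN and the $k$-$k$-XOR-BN of [6], with $-1$ written for $0$ in the former.

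**Definition 2.2.** Let $U\subseteq V$ be a set of control nodes. At each time $t\ge1$, the nodes in $U$ take values of our choice, and the other nodes follow their update functions. The BN is *controllable* if every state can be driven to every state. It is *controllable in $T$ steps* if the target can always be reached at time $T$. We write $\nu_{\rm MAJ}(G)$ and $\nu_{\rm XOR}(G)$ for the largest value of $n-|U|$ for which the respective BN is controllable.

Following [14], a *general upper bound* bounds the minimum size of $U$ from above for all BNs in a class. A *worst-case lower bound* bounds it from below for some BN in the class.

We use two results of [6]. The first is a slightly weakened form of Theorems 3.11 and 3.13 there.

**Theorem 2.3 ([6]).** The majority BN on $G$ is controllable in two steps with at least $n/(5k)$ uncontrolled nodes.

It is then also controllable in three steps, since the first step can be arbitrary.

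**Theorem 2.4 ([6, Theorem 4.3]).** The XOR-BN is controllable from $U$ if and only if the vectors $A^je_i$ ($i\in U$, $j\ge0$) span $F_2^V$, where the $e_i$ are the unit vectors.

For $Y\subseteq V$, write $f_Y=(f_i)_{i\in Y}$. A family $\Omega$ of states *shatters* $Y$ if $f_Y(\Omega)=\{\pm1\}^Y$. The first assertion below is [7, Theorem 4.3].

**Proposition 2.5.** If the majority BN is controllable from $U$, then $\{\pm1\}^V$ shatters $V\setminus U$. Consequently,
$$\nu_{\rm MAJ}(G)\le\log_2|f_V(\{\pm1\}^V)|\qquad\text{and}\qquad\nu_{\rm MAJ}(G)\le\operatorname{rank}_{\mathbb R}A.$$

**Proof.** Every state can be reached from a different state, so it has a predecessor. This proves the shattering assertion and the first inequality. Suppose that $\sum_{i\notin U}\gamma_ia_i=0$ with some $\gamma_i<0$. Choose $x$ such that, for $i\notin U$, $f_i(x)=-1$ exactly when $\gamma_i<0$. Then $\sum\gamma_i\,a_i\cdot x>0$, a contradiction. Hence the rows outside $U$ are linearly independent. ∎

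**Definition 2.6.** The *off-diagonal rank* and the *overlap* of $G$ are
$$\rho(G)=\max_{R\cap X=\varnothing}\operatorname{rank}_{\mathbb R}A_{R,X},\qquad\lambda(G)=\frac1{nk^2}\sum_{i,j\in V}|\Gamma(i)\cap\Gamma(j)|^2.$$

For each $i$ we have $\sum_j|\Gamma(i)\cap\Gamma(j)|=k^2$. Therefore $1\le\lambda(G)\le k$, and $\lambda(G)\le b+1$ if distinct nodes share at most $b$ inputs.

## 3 General Upper Bounds for Majority Boolean Networks

Section 3.1 reduces control to a shattering problem. Section 3.2 proves the bound in terms of $\rho(G)$, and Section 3.3 proves the bound in terms of $\lambda(G)$.

### 3.1 Steerable Sets

**Definition 3.1.** A set $Y\subseteq V$ is *steerable* if it is shattered by a family of states which all agree on $Y$. Let $r=r(G)$ be the largest size of a steerable set.

**Proposition 3.2.** The majority BN is controllable in three steps with at least $r/48$ uncontrolled nodes.

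**Proof.** Let $\Omega$ shatter $Y$, where $|Y|=r$ and the states of $\Omega$ agree on $Y$. There are a sign $\varepsilon$ and a set $Y_1\subseteq Y$ of size at least $r/2$ on which these states all equal $\varepsilon$.

Select each node of $Y_1$ independently with probability $1/12$. Keep a selected node if fewer than $k/6$ of its inputs other than itself are selected. By Markov's inequality, each node is kept with probability at least $1/24$. Since $k/6+1\le k/2$, we obtain $Y_2\subseteq Y_1$ of size at least $r/48$ such that each node of $Y_2$ has fewer than $k/2$ inputs in $Y_2$.

Let $U=V\setminus Y_2$, and let $z$ be the target state. At time $1$, set every control node to $\varepsilon$. Then every node of $Y_2$ equals $\varepsilon$ at time $2$, so we can make the state at time $2$ any member of $\Omega$. Choose a member $x$ with $f_i(x)=z_i$ for all $i\in Y_2$. At time $3$, set the control nodes according to $z$. ∎

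The next lemma combines the Sauer–Shelah lemma [12] with Massart's bound for the maximum of finitely many random sums [10].

**Lemma 3.3.** Let $\Omega$ be a non-empty family of states which agree on $J\subseteq V$.

(a) For $0<\theta\le1$, we have $\ln|f_J(\Omega)|\le r\ln(1/\theta)+\theta|J|$.

(b) Attach to each $y\in f_J(\Omega)$ a vector $\phi(y)\in\mathbb R^d$ with $\|\phi(y)\|_2^2\le|J|$. If $\xi$ is uniform on $\{\pm1\}^d$ and $0<\beta\le1$, then
$$\mathbb E\max_y\,\phi(y)\cdot\xi\le\beta|J|+\frac r\beta\ln\frac2{\beta^2}.$$

**Proof.** Every subset of $J$ shattered by $\Omega$ is steerable. The Sauer–Shelah lemma therefore gives
$$|f_J(\Omega)|\le\sum_{j\le r}\binom{|J|}{j}\le\theta^{-r}(1+\theta)^{|J|},$$
which proves (a). By Jensen's inequality and $\cosh z\le e^{z^2/2}$, the expectation in (b) is at most
$$\frac1\beta\ln\sum_y\mathbb Ee^{\beta\phi(y)\cdot\xi}\le\frac{\ln|f_J(\Omega)|}{\beta}+\frac{\beta|J|}2.$$
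Now apply (a) with $\theta=\beta^2/2$. ∎

We also need two standard rounding facts. Write $\deg_J(j)=\sum_{i\in J}A_{ij}$. Then $\deg_J(j)\le k$ and $\sum_j\deg_J(j)=k|J|$.

**Lemma 3.4.** Let $w\in[-1,1]^V$ and $J,T\subseteq V$.

(a) There is $w'\in[-1,1]^V$, equal to $w$ outside $T$, such that $a_i\cdot w'=a_i\cdot w$ for all $i\in J$, and $|w'_j|<1$ for at most $|J|$ indices $j\in T$.

(b) There is a vector $x$, equal to $w$ outside $T$ and with entries $\pm1$ on $T$, such that
$$\sum_{i\in J}\big(a_i\cdot(x-w)\big)^2\le\sum_{j\in T,\ |w_j|<1}\deg_J(j).$$

**Proof.** For (a), the linear conditions define a non-empty polytope inside the cube. Take any vertex. For (b), round the coordinates in $T$ independently to signs with means $w_j$. The expectation of the left side is $\sum_{j\in T}(1-w_j^2)\deg_J(j)$. ∎

### 3.2 A General Upper Bound in Terms of Rank

The proof has two stages. If $r$ is small, every set of nodes can be signed so that most row sums are $O(k^{1/3})$. This produces exponentially many nearly balanced states. Such a state is largely determined by its images under $f$ after $O(k^{1/3})$ random perturbations. These images must therefore carry much information, which forces $r$ to be large.

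In this subsection, put
$$p=k^{-1/3},\qquad\sigma=4000k^{1/3},\qquad\eta=\frac1{100},$$
so that $\sigma^2=4000^2pk$. Call $k$ *large* if $400\sigma\le k$. A *signing* of $T\subseteq V$ is a vector with entries $\pm1$ on $T$ and $0$ elsewhere.

**Proposition 3.5.** There is an absolute constant $c_1>0$ with the following property. Suppose that $k$ is large, $R\subseteq V$ and $r<c_1p|R|$. Then every $T\subseteq V$ has a signing $\chi_T$ such that $|a_i\cdot\chi_T|\le\sigma$ for all but at most $\eta|R|$ indices $i\in R$.

**Proof.** Write $s=|R|$, and suppose that some $T$ has no such signing. Independently for each node of $V$, put it in $I$ with probability $p$, in $I'$ with probability $p$, and otherwise in neither. Let $Z=I\cup I'$ and $J=Z\cap R$. We will find a state whose outputs on $J$ correlate with the partition of $Z$.

**Step 1: a vector which vanishes on the sampled rows.** Apply Lemma 3.4(a) to the zero vector, with rows $I\cap R$ and coordinates $T\setminus I$. We get a vector $u$, depending only on $I$ and supported in $T\setminus I$, such that $a_i\cdot u=0$ for $i\in I\cap R$. By Lemma 3.4(b), some signing $\chi$ of $T$ satisfies
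$$\sum_{i\in R}\big(a_i\cdot(\chi-u)\big)^2\le S:=k|I\cap R|+\sum_{j\in I}\deg_R(j).$$
Note that $\mathbb ES=2pks$.

More than $\eta s$ rows of $R$ have $|a_i\cdot\chi|>\sigma$. Hence at least $\eta s-4S/\sigma^2$ have $|a_i\cdot u|>\sigma/2$. After replacing $u$ by $-u$ if necessary, the set
$$W=\{i\in R:a_i\cdot u>\sigma/2\}$$
contains at least half of these rows. It depends only on $I$, is disjoint from $I$, and satisfies
$$\mathbb E|W|\ge\left(\frac\eta2-\frac4{4000^2}\right)s\ge\frac{\eta s}4.\tag{1}$$

**Step 2: fixing the coordinates in $Z$.** Let $\tau=\sigma/(12k)$ and $q=p/(1-p)$. Since $k$ is large, $\tau\le1/2$ and $q\le4p/3\le1/3$. Let $\zeta_j$ ($j\in V$) be independent signs with mean $-\tau$, independent of $(I,I')$. Define
$$w_j=\begin{cases}\zeta_j&\text{if }j\in Z,\\u_j/2-\tau&\text{if }j\notin Z.\end{cases}$$
Given $I$, each node outside $I$ belongs to $I'$ independently with probability $q$. As $u$ vanishes on $I$, the $w_j$ are conditionally independent with means
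$$\bar w_j=(1-q)u_j/2-\tau.$$
Their conditional variances are at most $1$ for $j\in I$, and at most $4q$ otherwise.

Fix $i$ and put $g_i=\sum_{j\in\Gamma(i)\setminus\{i\}}(w_j-\bar w_j)$. Given $I$, this sum is independent of the event $i\in Z$, and
$$\mathbb E[g_i^2\mid I]\le|(I\cap\Gamma(i))\setminus\{i\}|+4qk.$$
Moreover, $\Pr(i\in Z\mid I)$ depends only on whether $i\in I$. Thus
$$\mathbb E[\mathbf 1_{i\in Z}\,g_i^2]\le2p(pk+4qk)\le14p^2k.$$
A loop at $i$ contributes at most $2$ in absolute value, so $(a_i\cdot(w-\bar w))^2\le2g_i^2+8$. Since $pk\ge1$,
$$\mathbb E\sum_{i\in J}\big(a_i\cdot(w-\bar w)\big)^2\le44p^2ks.\tag{2}$$

**Step 3: rounding to a state.** Apply both parts of Lemma 3.4 to $w$, with rows $J$ and coordinates $V\setminus Z$. We obtain a state $x$, equal to $\zeta$ on $Z$, such that
$$\sum_{i\in J}\big(a_i\cdot(x-w)\big)^2\le4pk|J|+\sum_j(\deg_J(j)-4pk)_+.\tag{3}$$
The variable $\deg_J(j)$ has mean at most $2pk$ and variance at most $2p\deg_R(j)$. Apply $(z-a)_+\le z^2/(4a)$ to the centred variable, with $a=2pk$. This bounds the expectation of the $j$-th summand by $\deg_R(j)/(4k)$. So the right side of (3) has expectation at most $8p^2ks+s/4\le9p^2ks$. Together with (2), this gives
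$$\mathbb E\sum_{i\in J}\big(a_i\cdot(x-\bar w)\big)^2\le106p^2ks.$$

Call $i\in J$ *exceptional* if $|a_i\cdot(x-\bar w)|\ge\sigma/12$. The expected number of exceptional rows is at most
$$\frac{144\cdot106}{4000^2}\,ps\le\frac{\eta ps}8.\tag{4}$$
We have $a_i\cdot\bar w=-\sigma/12$ for $i\in I\cap R$, and $a_i\cdot\bar w>\sigma/12$ for $i\in W$. Apart from exceptional rows, therefore, $f_i(x)=-1$ on $I\cap R$ and $f_i(x)=+1$ on $I'\cap W$.

**Step 4: symmetrization.** Put $\xi_i=+1$ on $I'$ and $\xi_i=-1$ on $I$. By (1) and (4),
$$\mathbb E\sum_{i\in J,\ f_i(x)=+1}\xi_i\ \ge\ q\,\mathbb E|W|-\frac{\eta ps}8\ \ge\ \frac{\eta ps}8.$$
Now condition on $Z$ and $\zeta$. The signs $\xi_i$ ($i\in J$) are independent and uniform, and $x$ lies in the fixed family of states equal to $\zeta$ on $Z$. Apply Lemma 3.3(b), with $\phi(y)$ the indicator vector of the positive entries of $y$. Since $\mathbb E|J|=2ps$, averaging gives
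$$\frac{\eta ps}8\le2\beta ps+\frac r\beta\ln\frac2{\beta^2}.$$
With $\beta=\eta/32$, this says $r\ge c_1ps$ for an absolute constant $c_1>0$, contrary to the hypothesis. ∎

We can now prove the main theorem.

**Theorem 3.6.** For every $k\ge3$ and every $k$-regular digraph $G$, the majority BN on $G$ is controllable in three steps from a set $U$ with
$$|U|\le n-c\,\frac{\rho(G)}{k^{1/3}}.$$

**Proof.** Since $\rho(G)\le n$, Theorem 2.3 covers bounded $k$. Assume that $k$ is large. By Proposition 3.2, it suffices to prove $r\ge cp\rho(G)$.

**Step 1: reserving nodes for perturbations.** Take a nonsingular submatrix of order $\rho(G)$ with disjoint row and column sets. Form $D\subseteq V$ by including each node independently with probability $1/10$. Delete from the submatrix all rows and columns indexed by $D$, and all rows having fewer than $k/20$ inputs in $D$.

By Chebyshev's inequality, the last event has probability at most $36/k\le0.3$ for each row. Hence some choice of $D$ causes at most $\rho(G)/2$ deletions, each of which lowers the rank by at most one. We obtain pairwise disjoint sets $R,X,D$ such that:

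- $A_{R,X}$ is nonsingular, of order $s\ge\rho(G)/2$;
- every $i\in R$ has at least $k/20$ inputs in $D$.

If $r\ge c_1ps$, we are done. Otherwise, fix signings $\chi_T$ from Proposition 3.5.

**Step 2: many nearly balanced states.** Let
$$\Omega=\{\chi_T\pm\chi_{X\setminus T}+\chi_D+\chi_{V\setminus(X\cup D)}:T\subseteq X\}.$$
The two states arising from $T$ differ exactly on $X\setminus T$, so the pair determines $T$. Hence $|\Omega|\ge2^{s/2}$. All states of $\Omega$ agree outside $X$.

Call $i\in R$ *tame* for $x\in\Omega$ if $|a_i\cdot x|\le4\sigma$ and $|a_i\cdot\chi_D|\le\sigma$. For each $x$, all but at most $4\eta s$ rows are tame.

**Step 3: a random perturbation.** Let $t_0=400\sigma/k\le1$. Choose a uniform sign $\varepsilon$ and an independent uniform $t\in[0,t_0]$. For each $j\in D$ with $\chi_D(j)=-\varepsilon$, independently put $d_j=2\varepsilon$ with probability $t$. All other entries of $d$ are zero. Then $x+d$ is a state for every $x\in\Omega$.

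Suppose that $i\in R$ and $|a_i\cdot\chi_D|\le\sigma$. Let $M$ be the number of inputs of $i$ on which $\chi_D=-\varepsilon$. Then $k/50\le M\le k$. For an integer $0\le b\le3\sigma$,
$$\Pr(a_i\cdot d=2\varepsilon b\mid\varepsilon)=\frac1{t_0}\int_0^{t_0}\binom Mbt^b(1-t)^{M-b}\,dt=\frac{\Pr(B\le t_0)}{t_0(M+1)},$$
where $B$ has the beta distribution with parameters $b+1$ and $M-b+1$. Its mean is $(b+1)/(M+2)\le t_0/2$, so $\Pr(B\le t_0)\ge1/2$. It follows that
$$\Pr(a_i\cdot d=e)\ge\frac1{3200\sigma}\quad\text{for every even integer }e\text{ with }|e|\le6\sigma.\tag{5}$$

**Step 4: the perturbed outputs carry much information.** Let $x$ be uniform on $\Omega$, and let $L=\lceil16000\sigma\rceil$. Let $\mathbf d=(d^1,\dots,d^L)$ consist of independent copies of $d$, independent of $x$. Put $y^l=f_R(x+d^l)$.

Call $i\in R$ *resolved* if there are $l,l'$ such that
$$y_i^l=+1,\qquad y_i^{l'}=-1,\qquad a_i\cdot d^l-a_i\cdot d^{l'}=2.$$
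In that case $a_i\cdot(x+d^l)\in\{0,1\}$. Since this number has the parity of $k$, the data $(\mathbf d,y^1,\dots,y^L)$ determine $a_i\cdot x$.

If $i$ is tame, let $e$ be the even integer with $a_i\cdot x+e\in\{0,1\}$. The row is resolved when both $e$ and $e-2$ occur among the numbers $a_i\cdot d^l$. By (5), this fails with probability at most $2\exp(-5)$. The expected number of unresolved rows is thus at most $(4\eta+2\exp(-5))s\le s/4$.

Suppose that $m$ rows are unresolved. Since $A_{R,X}$ is nonsingular, the data confine $x$ to an affine subspace of dimension $m$. Such a subspace projects injectively onto some $m$ coordinates, so it contains at most $2^m$ states. Writing $H$ for entropy with natural logarithms, we get
$$H(x\mid\mathbf d,y^1,\dots,y^L)\le\frac{s\ln2}4,\qquad H(x\mid\mathbf d)\ge\frac{s\ln2}2.$$
By the chain rule,
$$\sum_{l=1}^LH(y^l\mid\mathbf d,y^1,\dots,y^{l-1})\ge\frac{s\ln2}4.\tag{6}$$

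**Step 5: bounding the information in terms of $r$.** Call $i\in R$ *settled at step $l$* if some $l'<l$ satisfies one of the following:

- $y_i^{l'}=+1$ and $a_i\cdot d^{l'}\le a_i\cdot d^l$;
- $y_i^{l'}=-1$ and $a_i\cdot d^{l'}\ge a_i\cdot d^l$.

Then $y_i^l=y_i^{l'}$. Let $O_l$ be the set of rows not settled at step $l$. The data $(\mathbf d,y^1,\dots,y^{l-1})$ determine $O_l$ and the entries of $y^l$ outside $O_l$.

Fix $x$ and $i$, and consider the indices $1,\dots,l$. If $i\in O_l$, then $l$ is either the unique minimizer of $a_i\cdot d^{l'}$ among the indices with output $+1$, or the unique maximizer among those with output $-1$. At most two indices have this property, and the perturbations are exchangeable. Therefore $\mathbb E|O_l|\le2s/l$.

The states of $\Omega+d^l$ agree on $R$, so Lemma 3.3(a) applies to $O_l$. Taking $\theta=l/(24L)$ and using $L^L/L!\le\exp(L)$, we bound the left side of (6) by
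$$\sum_{l=1}^L\left(r\ln\frac{24L}l+\frac l{24L}\cdot\frac{2s}l\right)\le5Lr+\frac s{12}.$$
Since $(\ln2)/4>1/6$, we conclude that $r\ge s/(60L)\ge cp\rho(G)$. ∎

The next proposition connects Theorem 3.6 with XOR-BNs. It places no limit on the time used to control the XOR-BN.

**Proposition 3.7.** We have $\nu_{\rm XOR}(G)\le6\rho(G)$.

**Proof.** Work over $F_2$. Choose a nonsingular $A_{R,X}$ with $R\cap X=\varnothing$ and with the largest possible order $s$. Its integer determinant is odd, so $s\le\rho(G)$. The matrix
$$A'=A-A_{V,X}A_{R,X}^{-1}A_{R,V}$$
vanishes on rows $R$ and on columns $X$. If $i,j\notin R\cup X$ are distinct, then $A'_{ij}=0$, since otherwise $A_{R\cup\{i\},X\cup\{j\}}$ would be nonsingular. Every nonzero off-diagonal entry of $A'$ thus lies in a row of $X$ or a column of $R$. Hence $A=\Delta+M$, where $\Delta$ is diagonal and $\operatorname{rank}M\le3s$.

Since $\Delta^2=\Delta$, the subspace
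$$\operatorname{Span}\{e_i:i\in U\}+\operatorname{Im}M+\Delta\operatorname{Im}M$$
is invariant under $A$. If the XOR-BN is controllable from $U$, Theorem 2.4 shows that this subspace is $F_2^V$. Therefore $n\le|U|+6s$. ∎

**Corollary 3.8.** For every $k\ge3$ and every $k$-regular digraph $G$, the majority BN is controllable in three steps with at least $ck^{-1/3}\nu_{\rm XOR}(G)$ uncontrolled nodes.

**Proof.** Combine Theorem 3.6 and Proposition 3.7. ∎

**Example 3.9.** Three steps cannot be replaced by two in Theorem 3.6. Let $n=k+2$ and $\Gamma(i)=V\setminus\{i,i+1\}$, with indices modulo $n$. Put $h=\lfloor n/2\rfloor$. Rows $1,3,\dots,2h-1$ and columns $2,4,\dots,2h$ form the all-ones matrix minus the identity. Hence $\rho(G)\ge h$.

If $x_i=f_i(x)=+1$, then $\sum_lx_l\ge0$. If $x_j=f_j(x)=-1$, then $\sum_lx_l<0$. Suppose that the BN is controllable with two uncontrolled nodes $i,j$. By Proposition 2.5, some initial state gives them the values $(+1,-1)$ at time $1$. They cannot then have these values at time $2$. So control in two steps leaves at most one node uncontrolled, while control in three steps can leave $ck^{2/3}$.

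### 3.3 A General Upper Bound in Terms of Overlap

Small overlaps allow a stronger conclusion. The proof uses the Chow parameters [4] of the update functions. The sampling of rows is in the spirit of restricted invertibility [3].

**Theorem 3.10.** For every $k\ge3$ and every $k$-regular digraph $G$, the majority BN on $G$ is controllable in three steps from a set $U$ with
$$|U|\le\left(1-\frac c{\lambda(G)}\right)n.$$
In particular, if distinct nodes share at most $b$ inputs, then $\nu_{\rm MAJ}(G)\ge cn/(2b)$.

**Proof.** Write $\lambda=\lambda(G)$. By Theorem 2.3, we may assume $k\ge20$. Form $I$ by including each node independently with probability $1/(20\lambda)$, and let $\chi$ be a uniform signing of $I$. Let $J$ consist of those $i\in I$ for which
$$|\Gamma(i)\cap I|\le\frac k2,\qquad|a_i\cdot\chi|\le\sqrt k,\qquad\sum_{j\in I\setminus\{i\}}|\Gamma(i)\cap\Gamma(j)|^2\le k^2.$$
Given $i\in I$, both $|\Gamma(i)\cap I|$ and $(a_i\cdot\chi)^2$ have expectation at most $1+k/20\le k/10$. By Markov's inequality, the first two conditions fail with probabilities at most $1/5$ and $1/10$. The failure probability of the third, averaged over $i\in V$, is at most $1/20$. We can therefore fix $I$ and $\chi$ so that $m:=|J|\ge n/(40\lambda)$.

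Let $M=A_{J,V\setminus I}$ have singular values $\gamma_l$. The first and third conditions give $\sum\gamma_l^2\ge mk/2$ and $\sum\gamma_l^4\le2mk^2$. By Hölder's inequality,
$$\Big(\sum\gamma_l\Big)^2\ge\frac{(\sum\gamma_l^2)^3}{\sum\gamma_l^4}\ge\frac{m^2k}{16}.$$
The singular value decomposition thus provides a matrix $Q$ of operator norm at most $1$ with $\sum_{i,j}Q_{ij}M_{ij}\ge m\sqrt k/4$.

Let $x$ equal $\chi$ on $I$ and a uniform sign vector $\xi$ on $V\setminus I$. For $i\in J$ and $j\notin I$,
$$\mathbb E[f_i(x)\xi_j]=\pi_iM_{ij},$$
where $\pi_i$ is the probability that flipping a specified input outside $I$ changes $f_i$. This is the probability that a sum of between $k/2-1$ and $k$ independent signs equals one of two given consecutive integers, each of absolute value at most $\sqrt k+1$. By Stirling's formula, $\pi_i\ge\pi:=c_2/\sqrt k$ for an absolute constant $c_2\in(0,1]$.

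Put $\phi(y)=Q^{\mathsf T}(\pi y_i/\pi_i)_{i\in J}$. Then $\|\phi(y)\|_2^2\le m$, and
$$\mathbb E[\phi(f_J(x))\cdot\xi]=\pi\sum_{i,j}Q_{ij}M_{ij}\ge\frac{c_2m}4.$$
All the states $x$ agree on $J$. Lemma 3.3(b) with $\beta=c_2/8$ gives $r\ge cm$, and Proposition 3.2 completes the proof. ∎

**Example 3.11.** Fix $k\ge3$, and choose $G$ uniformly among the $n$-node $k$-regular digraphs. Two nodes with two common inputs give a 4-cycle in the associated random regular bipartite graph. The expected number of such cycles is bounded as $n\to\infty$ (see [16]). Hence, with probability tending to $1$, we have $\lambda(G)\le3$ and $\nu_{\rm MAJ}(G)\ge cn$, with $c$ independent of $k$.

## 4 Worst-Case Lower Bounds

Section 4.1 shows that the factor $k^{1/3}$ in Theorem 3.6 and Corollary 3.8 is necessary. Section 4.2 treats Theorem 3.10.

### 4.1 Digraphs That Are Easy for XOR and Hard for Majority

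We add a permutation matrix to a matrix $P$ of rank $O(k^{2/3})$. The permutation makes the rank nearly full. However, it affects the $i$-th majority function only if $(Px)_i\in\{-1,0\}$, and we arrange that this happens for few rows in every state. The main difficulty is to keep all row and column sums equal. Related obstructions to splitting regular set systems appear in the work of Alon and Vu [1].

**Lemma 4.1.** For all sufficiently large $k$, there is a $0/1$ matrix $P$ of order $N=2(k-1)$, with all row and column sums equal to $k-1$, such that:

1. $P$ has $O(k^{2/3})$ distinct columns;
2. $Px$ takes $2^{O(k^{2/3})}$ values as $x$ ranges over $\{\pm1\}^N$;
3. for every $x\in\{\pm1\}^N$, only $O(k^{2/3})$ entries of $Px$ belong to $\{-1,0\}$.

**Proof.** Let $t=\lfloor k^{1/6}\rfloor$ and $(b_0,b_1,b_2)=(1,t^2,t^3)$. Put $h_1=1000t^3$, and choose integers $h_0,h_2$ such that
$$1000t^4\le h_0<1000t^4+t^3,\qquad h_0+t^2h_1+t^3h_2=k-1.$$
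Then $h_2=(1+o(1))t^3$. Partition the $N$ columns into three *pools*, where pool $g$ consists of $2h_g$ *classes* of $b_g$ columns each.

Define a random row $a$ as follows. Choose $u,v$ independently and uniformly from $\{-t^2,\dots,t^2\}$. From pools $0,1,2$, independently choose uniformly random sets of
$$h_0-t^2u,\qquad h_1+u-tv,\qquad h_2+v$$
classes, respectively. Let $a$ be the indicator vector of their union. It has exactly $k-1$ ones, and its complement $\mathbf 1-a$ has the same distribution as $a$.

We claim that, for every $x\in\{\pm1\}^N$,
$$\Pr(a\cdot x\in\{-1,0\})=O(t^{-2}).\tag{7}$$
Let $\mu_g$ be the average of $x$ over pool $g$. There are three cases.

*Case 1: $|\mu_0|\le0.9$.* Condition on $u,v$ and the choices in pools $1$ and $2$. Then $a\cdot x$ is an injective function of the number of positive coordinates chosen in pool $0$. This number is hypergeometric, with population $2h_0$, success fraction in $[0.05,0.95]$ and sampling fraction in $[0.49,0.51]$. By Stirling's formula, each value has probability $O(h_0^{-1/2})=O(t^{-2})$.

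*Case 2: $|\mu_{g+1}-\mu_g|\ge0.1$ for some $g\in\{0,1\}$.* We vary $u$ if $g=0$, and $v$ if $g=1$. Condition on the other parameter and on the choice in the remaining pool.

Couple the rows for the $2t^2+1$ parameter values by a walk starting at the value $-t^2$. Each step adds a uniformly random unused class of pool $g+1$ and removes $b_{g+1}/b_g$ uniformly random used classes of pool $g$. At every stage, the row has the correct conditional distribution.

Call the unused classes of pool $g+1$ and the used classes of pool $g$ the two *reservoirs*. Initially, each is a uniform sample of at least $t^3/2$ classes. By Chebyshev's inequality, except with probability $O(t^{-3})$, the average of $x$ on each reservoir is within $0.01$ of the average on its pool. Fix such a starting row.

During the walk, each reservoir loses at most a fraction $1/400$ of its classes, so its average moves by at most $0.005$. Whatever the history, the next increment of $a\cdot x$ therefore has conditional mean of absolute value at least $0.05b_{g+1}$, always with the sign of $\mu_{g+1}-\mu_g$. The increment itself has absolute value at most $2b_{g+1}$.

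By Azuma's inequality, the probability that $a\cdot x$ returns to its current value after exactly $j$ further steps is at most $\exp(-j/12800)$. Conditioning on the first visit and summing over $j$, we see that the expected number of visits to any given value is $O(1)$. Averaging over the $2t^2+1$ stages proves (7).

*Case 3: neither of the above.* Then $|\mu_2|>0.7$. The number of coordinates whose sign is opposite to that of $\mu_2$ is at most $0.15N+O(t^5)<0.4(k-1)$. Hence $|a\cdot x|\ge0.2(k-1)>1$ for every possible row. This completes the proof of (7).

Let $P$ consist of $k-1$ independent copies of $a$ and their complements. Its row and column sums are $k-1$. Columns in the same class are equal, which gives property 1. The vector $Px$ depends only on the class sums of $x$, for which there are at most
$$2^{2h_0}(t^2+1)^{2h_1}(t^3+1)^{2h_2}=2^{O(t^4)}$$
possibilities. This gives property 2.

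For fixed $x$, let $Z$ count the independent rows with $a\cdot x\in\{-1,0\}$. By (7), $Z$ is binomial with mean $O(t^4)$. Thus
$$\Pr(Z\ge Ct^4)\le2^{-Ct^4}\,\mathbb E2^Z\le2^{-Ct^4}\exp(O(t^4)).$$
The same holds for the complementary rows. For a large enough absolute constant $C$, a union bound over the class sums shows that property 3 holds with positive probability. ∎

For odd $k$, we also want an invertible matrix over $F_2$. A *switching* replaces a $2\times2$ submatrix that is a permutation matrix by its complement. It preserves all row and column sums.

**Lemma 4.2.** Let $k<N$ be odd. Let $B$ be a $0/1$ matrix of order $N$, with all row and column sums $k$, such that $4<\operatorname{rank}_{F_2}B<N$. Then some switching increases its rank over $F_2$.

**Proof.** Choose nonzero $\alpha,\beta\in F_2^N$ with $\alpha^{\mathsf T}B=0$ and $B\beta=0$. Neither vector is constant, because $k$ is odd. Suppose that a switching uses rows $i,i'$ with $\alpha_i\ne\alpha_{i'}$ and columns $j,j'$ with $\beta_j\ne\beta_{j'}$. It adds $(e_i+e_{i'})(e_j+e_{j'})^{\mathsf T}$ to $B$. The two factors lie outside the column space and the row space, respectively, so the rank increases.

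Assume that there is no such switching. Write each row as a pair $(y,z)$ of its restrictions to the columns where $\beta=0$ and $\beta=1$. Two unequal rows have a column with entries $(1,0)$ and a column with entries $(0,1)$. If their $\alpha$-values differ, our assumption forces all these columns to have the same $\beta$-value. Hence rows with different $\alpha$-values agree in at least one of their two parts.

No column is constant, so neither part is the same in all rows. It follows that some two rows $(y,z)$ and $(y',z')$ differ in both parts. They have the same $\alpha$-value, and every row with the other $\alpha$-value is $(y,z')$ or $(y',z)$. If both of these occur, then $B$ has only four distinct rows, contradicting its rank.

We may thus assume that only $(y,z')$ occurs. Then every row has first part $y$ or second part $z'$, and some row has both. The vectors $y,y'$ are distinct and have equal weight, so $y$ contains both a $0$ and a $1$. By the column sums, at most $\min(k,N-k)\le N/2$ rows have first part $y$. Likewise, at most $N/2$ rows have second part $z'$. Together these account for fewer than $N$ rows, a contradiction. ∎

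**Proposition 4.3.** For all sufficiently large $k$, there is a $k$-regular digraph on $N=2(k-1)$ nodes whose majority map has $2^{O(k^{2/3})}$ distinct values and whose adjacency matrix $B$ has rank $N-O(k^{2/3})$ over $F_2$. If $k$ is odd, $B$ can be chosen invertible over $F_2$.

**Proof.** Take $P$ from Lemma 4.1. Its zeros form a regular bipartite graph, so they contain the support of a permutation matrix $\Pi$. Let $B=P+\Pi$. Its row and column sums are $k$, and property 1 gives the rank bound.

Whether $(Bx)_i\ge0$ is determined by $(Px)_i$ unless $(Px)_i\in\{-1,0\}$. Properties 2 and 3 therefore give the bound on the number of values.

If $k$ is odd, $O(k^{2/3})$ applications of Lemma 4.2 make $B$ invertible. They alter $O(k^{2/3})$ rows, so they multiply the number of values by at most $2^{O(k^{2/3})}$. ∎

We now arrange copies of $B$ in cyclic layers, as in the constructions of [6, 7].

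**Theorem 4.4.** For every $k\ge3$, there are arbitrarily large $k$-regular digraphs on which the majority BN needs at least $(1-Ck^{-1/3})n$ control nodes, while the XOR-BN is controllable with at most $Ck^{-1/3}n$. If $k$ is odd, the digraphs can be chosen so that the XOR-BN is controllable with one control node.

**Proof.** For bounded $k$, the two inequalities are trivial when $C$ is large. The last assertion then follows from [6, Theorem 4.39], which gives a $k$-$k$-XOR-BN with one control node whenever $k\ge3$ is odd and $n>k$ is a power of two.

For larger $k$, take $B$ from Proposition 4.3. Let $S$ be the permutation matrix of an $N$-cycle. Use $m\ge k$ layers of $N$ nodes, numbered $0,\dots,m-1$. The adjacency block from layer $l$ to layer $l+1$ is $B$ for $l<m-1$, and the block from layer $m-1$ to layer $0$ is $SB$. This digraph is $k$-regular and has $n=mN$ nodes.

Its majority map has $2^{O(mk^{2/3})}$ values. By Proposition 2.5, $\nu_{\rm MAJ}=O(mk^{2/3})=O(k^{-1/3}n)$.

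For the XOR-BN, control all of layer $0$. In every other layer, control $N-\operatorname{rank}_{F_2}B$ nodes whose unit vectors span a complement of the column space of $B$. By induction on the layers, the span in Theorem 2.4 contains every vector supported on any one layer. So the XOR-BN is controllable with $N+O(mk^{2/3})=O(k^{-1/3}n)$ control nodes.

If $k$ is odd, take $B$ invertible and $m$ a multiple of its order in $GL_N(F_2)$. Then $A^m$ acts on layer $0$ as $SB^m=S$. The images of one unit vector of layer $0$ under powers of $A^m$ span that layer. Since $B$ is invertible, further applications of $A$ give all the other layers. By Theorem 2.4, one control node suffices. ∎

**Corollary 4.5.** For $k\ge3$ and $0\le\alpha\le1/2$,
$$\inf\left\{\frac{\nu_{\rm MAJ}(G)}n:G\text{ is }k\text{-regular},\ \nu_{\rm XOR}(G)\ge\alpha n\right\}=\Theta\left(\frac1k+\frac\alpha{k^{1/3}}\right),$$
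where the infimum ranges over all numbers of nodes $n$.

**Proof.** Theorem 2.3 and Corollary 3.8 give the lower bound. For bounded $k$, the upper bound only requires the set to be non-empty. This holds by [6, Theorem 4.8], which gives an XOR-BN with $k-1$ control nodes for every $n>k$.

For larger $k$, a digraph from Theorem 4.4 has $\nu_{\rm XOR}$ at least half its number of nodes. Take a disjoint union in which copies of this digraph occupy a fraction $\gamma\in[2\alpha,2\alpha+1/k]$ of the nodes, and complete $k$-node digraphs with loops occupy the rest. The criterion in Theorem 2.4 holds componentwise, so $\nu_{\rm XOR}\ge\alpha n$. The majority map of each complete component has two values. Proposition 2.5 therefore gives $\nu_{\rm MAJ}\le n/k+O(\gamma k^{-1/3}n)$. ∎

### 4.2 Digraphs with Prescribed Overlap

The construction uses lines in a finite affine plane (see [5]).

**Theorem 4.6.** If $k\ge3$ and $b$ divides $k$, there are arbitrarily large $k$-regular digraphs in which distinct nodes share at most $b$ inputs and the majority BN needs at least $(1-1/b)n$ control nodes.

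**Proof.** Choose a prime $q\ge k$. On the point set $\{1,\dots,k/b\}\times\mathbb Z_q$, consider the $kq$ lines
$$\{(z,sz+e):1\le z\le k/b\},\qquad s\in\{1,\dots,k\},\quad e\in\mathbb Z_q.$$
Each line has $k/b$ points, each point lies on $k$ lines, and two lines with different parameters share at most one point. Repeat each column of the line–point incidence matrix $b$ times. The result is a square matrix of order $n=kq$ with all row and column sums $k$. Any two rows have at most $b$ ones in common, and the rank is at most $n/b$. Apply Proposition 2.5. ∎

## 5 Conclusion

We have compared majority BNs and XOR-BNs on the same $k$-regular digraph, $k\ge3$. First, replacing XOR by majority reduces the possible number of uncontrolled nodes by a factor of at most $O(k^{1/3})$. Second, if any two nodes share at most $b$ inputs, a fraction at least $c/b$ of the nodes of the majority BN can be left uncontrolled. Finally, both bounds have the correct order, the second whenever $b$ divides $k$. Thus, among digraphs whose XOR-BN needs at most half of the nodes, the uncontrolled fraction of order $1/k$ guaranteed in [6] can be raised to order $k^{-1/3}$, and no further.

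Several questions remain. Firstly, our upper bounds are existence results, and it would be useful to compute the control-node sets and control signals in polynomial time. Secondly, our constants are very small, and the true fraction of control nodes needed by a random regular majority BN is not determined here. Thirdly, we have not treated the majority functions with a tie-breaking input studied in [6], or threshold functions with coefficients of both signs.
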